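\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Concentration of Random Feature Matrices\\ with Two Well-Separated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier feature matrix $A_{j,k}=\exp(i\langle x_j,\omega_k\rangle)$ is known to be well-conditioned when one input is a well-separated set and the other is a large independent sample. We ask what happens when both inputs are only well-separated, and show that independence can be dropped. Take any $m$ data points and any $N$ weights whose minimum distances are comparable to their radii, and apply a single random rotation to the weights. If the dimension and the scale exceed fixed powers of $\log N$, then $m=O(N)$ points suffice for all normalized singular values to be close to one with high probability. The same holds, with no condition on the dimension, for Gaussian samples with arbitrary correlations bounded away from one. Such samples can be generated from $O(\log m)$ Gaussian vectors. Accuracy $\eta$ is reached when $m/N$ is a power of $1/\eta$. We show that for correlated samples the exponent must grow as the separation shrinks, so the usual rate $\eta^{-2}$ fails.
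\end{abstract}

\section{Introduction}

Random feature methods \cite{RR} fit a function on $\R^d$ by a linear combination of $N$ features whose weights $\omega_k$ are sampled and then frozen. For Fourier features and data $x_1,\dots,x_m$, training is a least squares problem with the matrix
\[
A\in\mathbb{C}^{m\times N},\qquad A_{j,k}=\exp(i\langle x_j,\omega_k\rangle).
\]
The extreme singular values of $A$ govern the stability of this problem and enter the bounds on its risk \cite{Avron,CS}.

For Gaussian data and weights, \cite{CS} showed that $m^{-1}A^*A$ is near the identity when $m\gtrsim N\log N$ and the variances are large. Chen, Schaeffer, and Ward \cite{CSW} showed that the smaller of the two inputs does not have to be random, since a lower bound on its pairwise distances is enough (see also \cite{Oz}). This was extended to Student's $t$ weights in \cite{YS}. These proofs write the Gram matrix as a sum over the larger input and apply the matrix Bernstein inequality, so that input must be an independent sample. The analyses in \cite{LLC,WZ} also use independent features.

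Dependent weights are used to reduce the cost or the variance of kernel approximations. Examples include Fastfood \cite{LSS}, orthogonal features \cite{ORF}, and randomly rotated quadrature rules \cite{Munk}. Recently, \cite{MSW} obtained nearly subgaussian tails for Fastfood from the Brascamp--Lieb inequality. These guarantees concern individual entries of the Gram matrix. An entrywise error of order $m^{-1/2}$ controls the operator norm only when $m\gtrsim N^2$.

The two settings in \cite{CSW} are two random inputs, and one random input together with one well-separated input. This leaves a third setting: \emph{is it enough for both inputs to be well-separated?} The relative position of the two sets has to play a role, since $A$ is the all-ones matrix when they lie in orthogonal subspaces. We therefore let both configurations be arbitrary and randomize only one linear map between them.

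\subsection{Our Contributions}

We show that any two well-separated sets in random relative position give a well-conditioned matrix, and that a constant ratio $m/N$ suffices. The random map can be a rotation (Theorem~\ref{thm:rot}) or a Gaussian matrix (Theorem~\ref{thm:gauss}). In the second case, $A$ may depend on as few as $O(\log^2N)$ scalar random variables, and no two of its rows need be independent. We also show that dependence has a cost in the accuracy, and that our complexity condition has the correct form (Theorem~\ref{thm:lower}).

The proof counts the approximate solutions of a bilinear equation whose unknowns range over the two sets. Its main ingredients are a dimension-free anti-concentration bound for separated sets and an inverse theorem for linear systems that have many solutions in such a set.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $s_1\ge s_2\ge\cdots$ for singular values, and $P_E$ for the orthogonal projection onto a linear subspace $E$. A tuple of vectors is identified with the matrix that has them as columns. The letters $C,c$ denote positive universal constants which may change between lines.

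Let $\rho\in(0,1]$. A finite family of points is \emph{$\rho$-separated with radius $R$} if its members have norm at most $R$ and pairwise distances at least $\rho R$. When $R=1$ we call it a \emph{$\rho$-code}. For $N\ge2$ and $\eta\in(0,1)$ we set
\[
\nu=1+\frac{\log N}{\log(2/\eta)}.
\]

\section{Summary of Main Results}

We keep the scaling of \cite{CSW}, in which the data have norm about $\gamma$ and the weights have norm about $\sigma\sqrt d$.

\subsection{Concentration with One Random Rotation}

\begin{theorem}[Concentration with Two Separated Inputs]\label{thm:rot}
Let $\{x_j\}_{j\in[m]}\subset\R^d$ and $\{\omega_k\}_{k\in[N]}\subset\R^d$ be $\rho$-separated with radii $\gamma$ and $\sigma\sqrt d$, respectively. Let $U$ be a Haar distributed orthogonal matrix and set $A_{j,k}=\exp(i\langle x_j,U\omega_k\rangle)$. There is a constant $C_\rho\le(2/\rho)^C$ such that if
\begin{align}
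d&\ge C_\rho\,\nu\log(N/\eta),\label{eq:d}\\
\gamma^2\sigma^2&\ge C_\rho\,\nu^{43}\log(N/\eta),\label{eq:var}\\
m&\ge(2/\eta)^{C_\rho}N,\label{eq:m}
\end{align}
then with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:main}
\left\|\frac1mA^*A-I_N\right\|\le\eta.
\end{equation}
\end{theorem}

Two choices of $\eta$ are of particular interest. For fixed $\eta$, the theorem needs only $m=O(N)$ points, which is the optimal order, provided $d\gtrsim\log^2N$ and $\gamma^2\sigma^2\gtrsim\log^{44}N$. For $\eta=N^{-\varepsilon}$, the parameter $\nu$ is bounded. Then $d$ and $\gamma^2\sigma^2$ only need to be of order $\log N$, as in \cite{CSW}, and $m$ is of order $N^{1+C_\rho\varepsilon}$.

\subsection{Concentration with Dependent Gaussian Samples}

\begin{theorem}[Concentration without Independence]\label{thm:gauss}
Let $\{\omega_k\}_{k\in[N]}\subset\R^d$ be $\rho$-separated with radius $\sigma\sqrt d$, and let $\{a_j\}_{j\in[m]}\subset\R^n$ be a $\rho$-code. Let $G\in\R^{d\times n}$ have independent standard normal entries, fix any $\mu_j\in\R^d$, and set
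\[
x_j=\mu_j+\frac{\gamma}{\sqrt d}\,Ga_j,\qquad A_{j,k}=\exp(i\langle x_j,\omega_k\rangle).
\]
If \eqref{eq:var} and \eqref{eq:m} hold, then \eqref{eq:main} holds with probability at least $1-N^{-2}$, for all $d$ and $n$.
\end{theorem}

If $\mu_j=0$ and $|a_j|=1$, each sample has the law $\mathcal N(0,\frac{\gamma^2}{d}I_d)$ used in \cite{CSW}. The correlation matrix $(\langle a_j,a_l\rangle)_{j,l}$ of the samples is the identity there. Here it can be any correlation matrix whose off-diagonal entries are at most $1-\rho^2/2$. The subgaussian weights of \cite{CSW} are also covered. By Theorem~4.2 and Lemma~A.2 of that paper, they are $\frac12$-separated with radius $2\sigma\sqrt d$ with high probability once $d\gtrsim\log N$.

Transposing $A$ gives the overparameterized versions of both theorems, with $m$ and $N$ exchanged throughout. For example, let the data be $\rho$-separated with radius $\gamma$ and let $\omega_k=\sigma Ga_k$, where the $a_k\in\{\pm n^{-1/2}\}^n$ form a binary code of constant relative distance and length $n=O(\log N)$. All $N$ weights are then fixed signed sums of $O(\log N)$ Gaussian vectors, and $N=O(m)$ of them make the interpolation problem well-conditioned.

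For independent samples the ratio $m/N$ scales like $\eta^{-2}$ up to a logarithm. The next result shows that this does not survive dependence.

\begin{theorem}[The Exponent Depends on the Separation]\label{thm:lower}
Let $q\ge5$ be an integer, let $\rho=\frac13q^{-10}$, and let $n$ be sufficiently large in terms of $q$. Set $N=q^{6n}$ and $\eta=\frac12e^{-10n/q^2}$. For all $\gamma,\sigma>0$ there is an instance of the model in Theorem~\ref{thm:gauss} with
\[
m\ge\tfrac12q^nN\ge(2/\eta)^{q^2/10}N
\]
for which \eqref{eq:main} fails with probability at least $1/2$.
\end{theorem}

Thus, for small $\rho$, the best exponent in \eqref{eq:m} for Theorem~\ref{thm:gauss} lies between $c\rho^{-1/5}$ and $(2/\rho)^C$. In particular, $m\ge C\eta^{-2}N\log N$ is not sufficient, however large the variances are.

\subsection{Comparison with Similar Results}

The closest results are Theorems~2.3 and 4.1 of \cite{CSW} and Theorem~3.1 of \cite{YS}. We remove their independence assumption and, for fixed $\eta$, the logarithm in their complexity ratio. In exchange, \eqref{eq:var} has the extra factor $\nu^{43}$, and we require the separation to be comparable to the radius. Some restriction on the radius is needed for a constant ratio, even with independent data. Indeed, equally spaced weights on a line give a random Vandermonde matrix, whose normalized norm is unbounded when $m/N$ is fixed \cite{TW}.

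There is an analogue over $\mathbb F_2$, with entries $(-1)^{\langle Ga_j,\omega\rangle}$. When $\omega$ ranges over the whole space, the eigenvalues of $N^{-1}A^*A$ are the bucket sizes of the linear hash function $G$ on the set $\{a_j\}$. These are studied in \cite{ADMPT,DD,JKZ}. Our theorems can be viewed as matrix versions of such bounds over $\R$. Here the weights have no group structure, so the Gram matrix cannot be diagonalized in advance, and the methods are different.

Several of our tools are classical. We use the trace method with a walk encoding in the style of \cite{FK}, the Fourier approach to small ball probabilities \cite{Hal}, and submatrices of maximal volume \cite{GT}. The sharp Young inequality was applied to densities of independent sums in \cite{BC}. The principle that linear relations among random points of a discrete set are usually trivial goes back at least to \cite{Od}, for the cube.

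\section{A Lattice Example}

We begin with Theorem~\ref{thm:lower}, since it shows the kind of additive structure that the general argument has to handle.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=N$, $\omega_k=\sigma\sqrt d\,e_k$, and $\mu_j=0$. Independently of $G$, draw $q^{7n}$ independent uniform words $z\in\{0,\dots,q^{10}-1\}^n$. Discard every word that agrees with another draw in at least $4n/5$ positions. The expected fraction discarded is at most $q^{7n}2^nq^{-8n}=(2/q)^n=o(\eta)$. The remaining words, divided by $q^{10}\sqrt n$, form a $\rho$-code, which we use as $\{a_j\}$. Then $A_{z,k}=\exp(i\langle z,\theta_k\rangle)$, where the $\theta_k\in\R^n$ are i.i.d.\ rescaled rows of $G$.

Split $(\R/2\pi\mathbb Z)^n$ into $q^{11n}$ equal cubes. The birthday bound holds for every distribution on these cubes. So two of the vectors, say $\theta_k$ and $\theta_l$, share a cube except with probability $\exp(-N(N-1)/(2q^{11n}))=o(1)$. Modulo $2\pi$, each coordinate of $\theta=\theta_l-\theta_k$ has modulus at most $2\pi q^{-11}$. Each of the $n$ independent terms of $\langle z,\theta\rangle$ therefore lies in an interval of length $2\pi/q$, and
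\[
|\E_z e^{i\langle z,\theta\rangle}|\ge\cos(\pi/q)^n\ge2\eta.
\]
By the inequalities of Chebyshev and Markov, the average over the retained words differs from this expectation by $o(\eta)$ with probability $1-o(1)$. That average is the off-diagonal entry $(m^{-1}A^*A)_{k,l}$. All of these estimates are uniform in $\gamma$ and $\sigma$. By Fubini's theorem, we can fix the words so that at least half are retained and the entry exceeds $\eta$ in modulus with probability at least $1/2$. Finally, $(2/\eta)^{q^2/10}=4^{q^2/10}e^n\le q^n/2$ for large $n$.
\end{proof}

\section{Theoretical Analysis}

Theorems~\ref{thm:rot} and \ref{thm:gauss} are proved together. After rescaling, the rows of $A$ are indexed by a $\rho$-code $S$ with $m$ points, the columns by a $\rho$-code $T$ with $N$ points, and
\[
A_{x,w}=\zeta_{x,w}\exp(i\gamma\sigma\,x^TMw).
\]
Here $M=\sqrt d\,U$ or $M=G^T$, and the $\zeta_{x,w}$ are deterministic with modulus one. The matrix $H=m^{-1}A^*A-I_N$ has zero diagonal. Hence, for even $p$,
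\begin{equation}\label{eq:trace}
\E\tr H^p\le m^{-p}\sum_{X,W}\left|\E\exp\big(i\gamma\sigma\langle M,\Delta(X,W)\rangle\big)\right|.
\end{equation}
The sum runs over $X=(x_1,\dots,x_p)\in S^p$ and $W=(w_1,\dots,w_p)\in T^p$ with $w_t\ne w_{t+1}$ for all $t$, where indices are cyclic, and
\begin{equation}\label{eq:delta}
\Delta(X,W)=\sum_tx_t(w_{t+1}-w_t)^T=\sum_t(x_{t-1}-x_t)w_t^T=XDW^T.
\end{equation}
The cyclic difference matrix $D$ satisfies $\|D\|\le2$.

Only the pairs with $\Delta\approx0$ contribute to \eqref{eq:trace}. For fixed $W$, this is a linear system for $X$. If its rank is $r$, it has at most $m^{p-r}$ solutions. A direct volume count of the tuples $W$ of rank $r$ gives $N^{r+1}(C/\rho)^{p^2}$, which is too large when $p$ is of order $\log N$. We instead attach a \emph{defect} $\ell$ to each pair. We show that the defect saves a factor $N^{\ell/L}$ in the number of solutions, where $L$ depends only on $\rho$, while the loss in the volume count is only $(2/\rho)^{C(\ell+1)p}$. The saving dominates when $p$ is a small multiple of $\log N$.

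\subsection{Anti-Concentration of Separated Sets}

For a $\rho$-code $S$ with $m$ points, let $\varphi(\xi)=\frac1m\sum_{x\in S}e^{i\langle\xi,x\rangle}$ and $h_0=\rho^{-1}\sqrt{20\log m}$. Let $g$ be a standard Gaussian vector.

\begin{theorem}[Moments of the Characteristic Function]\label{thm:anti}
There is an even integer $L=L(\rho)$ with $4<L\le(2/\rho)^C$ such that, for every $\rho$-code with $m\ge256$ points and every $h\ge h_0$,
\[
\E|\varphi(hg)|^2\le2m^{-1},\qquad \E|\varphi(hg)|^4\le2m^{-1-4/L},\qquad \E|\varphi(hg)|^L\le2m^{-10}.
\]
\end{theorem}

\begin{proof}
Let $Y$ be a sum of $l\ge3$ independent uniform points of $S$, with arbitrary fixed signs. We first show that, for every $z$,
\begin{equation}\label{eq:small}
\Prob\big(|Y-z|\le\rho\sqrt l/4\big)\le m^{-1/2}.
\end{equation}
Let $\psi$ be the density of $\mathcal N(0,\beta^2I)$, where $\beta^2=\rho^2/(8\log m)$. Set $f=\frac1m\sum_{x\in S}\psi(\cdot-x)$ and $q=l/(l-1)$. For $y\sim\mathcal N(0,q^{-1}\beta^2I)$ and $R_u=\psi(y+u)/\psi(y)$, we have
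\[
\frac{\|f\|_q^q}{\|\psi\|_q^q}=m^{-q}\sum_{x\in S}\E\Big(\sum_{x'\in S}R_{x-x'}\Big)^{q-1},
\qquad
\E R_u^{1/2}=\exp\Big(\frac{|u|^2}{8q\beta^2}-\frac{|u|^2}{4\beta^2}\Big).
\]
The last quantity is at most $1/m$ when $|u|\ge\rho$, so $\E\sum_{x'}R_{x-x'}^{1/2}\le2$. Since $\sum R\le(\sum R^{1/2})^2$ and $2(q-1)\le1$, Jensen's inequality bounds the first ratio by $(4/m)^{q-1}$. Thus $(\|f\|_q/\|\psi\|_q)^l\le4/m$. Applying Lemma~\ref{lem:young} to $l$ copies of $f$ or its reflection gives
\[
\E\exp\Big(-\frac{|Y-z|^2}{2l\beta^2}\Big)\le\frac4m.
\]
The probability in \eqref{eq:small} is therefore at most $4m^{-3/4}\le m^{-1/2}$.

Next we apply \eqref{eq:small} on twenty scales. Let $l_j$ be the least even integer with $\rho\sqrt{l_j}/4\ge1+l_1+\dots+l_{j-1}$, and let $L=l_1+\dots+l_{20}$. Then $L\le(2/\rho)^C$. Split a signed sum $Y$ of $L$ points into blocks $Y_j$ of $l_j$ terms. If $|Y|\le1$, then $|Y_j+\dots+Y_{20}|\le\rho\sqrt{l_j}/4$ for every $j$. Revealing the blocks in the order $Y_{20},\dots,Y_1$ and using \eqref{eq:small} each time gives $\Prob(|Y|\le1)\le m^{-10}$. With half of the signs negative,
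\[
\E|\varphi(hg)|^L=\E e^{-h^2|Y|^2/2}\le m^{-10}+e^{-h^2/2}\le2m^{-10}.
\]
Similarly, $\E|\varphi(hg)|^2\le m^{-1}+e^{-h^2\rho^2/2}\le2/m$. Interpolating between these two bounds gives $\E|\varphi(hg)|^4\le2m^{-1-18/(L-2)}$.
\end{proof}

\subsection{Linear Systems over a Separated Set}

From here through Section~\ref{sec:count}, we assume $m,N\ge256$ and $p\ge4L$, and we set
\[
\lambda=\frac{\rho}{100p}.
\]
A \emph{$(q,k)$-alignment} of a tuple $X=(x_1,\dots,x_p)$ consists of a subspace $E$ of dimension at most $k$, unit vectors $\xi_1,\dots,\xi_q$, a map $\pi:[p]\to[q]$, and numbers $\alpha_t\in[-1,1]$ such that
\begin{equation}\label{eq:align}
|P_{E^\perp}x_t-\alpha_t\xi_{\pi(t)}|\le\lambda^7\quad\text{for all }t\in[p].
\end{equation}
In other words, modulo $E$ the points lie close to $q$ lines. The next theorem says that a linear system either has few solutions or forces all of its solutions to be aligned.

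\begin{theorem}[Inverse Theorem for Linear Systems]\label{thm:inverse}
Let $V=(v_1,\dots,v_p)$ satisfy $|v_t|\le2$ and $\sum_tv_t=0$. Call $X\in S^p$ a solution if $\|XV^T\|\le\lambda^{21}$. There are integers $0\le k\le r<p$, depending only on $V$, with the following properties.
\begin{enumerate}[(a)]
\item All $v_t$ lie within $\lambda^2$ of one subspace of dimension $r$, and $s_r(V)\ge\lambda^2/\sqrt p$ if $r\ge1$.
\item Every solution has a $(p-r,3k)$-alignment and is within $\sqrt p\,\lambda^{19}$, in operator norm, of a matrix of rank at most $p-r$.
\item There are at most $2^pm^{p-r-k/L}$ solutions.
\item If $r\le p/(2L)$ and $|v_t|\ge\rho$ for all $t$, there are at most $2m^{p-r-8}$ solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:vol}(i) with $\tau=\lambda^2$ to obtain $B\subset[p]$ and the dual basis $(u_a)_{a\in B}$. Let $r=|B|$. Then (a) holds, and $r<p$ because the $v_t$ are linearly dependent. For $a\in B$ and $j\notin B$ put $c_{aj}=\langle u_a,v_j\rangle\in[-1,1]$, and let $c_a=(c_{aj})_{j\notin B}$. Multiplying $XV^T$ by $u_a$ shows that every solution satisfies
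\begin{equation}\label{eq:sys}
\Big|x_a+\sum_{j\notin B}c_{aj}x_j\Big|\le\lambda^{19}\quad\text{for all }a\in B.
\end{equation}
This proves the rank statement in (b). Since $S$ is separated, it also shows that a solution is determined by $(x_j)_{j\notin B}$.

\emph{Choice of $k$.} Consider sets $B_0\subset B$ and disjoint sets $B_1,B_2\subset[p]\setminus B$, all of the same size $k\ge0$. Let $Q_b=(c_{aj})_{a\in B_0,j\in B_b}$ for $b=1,2$. Choose $k$ and the sets to maximize
\[
\lambda^{-16k}\,|\det Q_1\det Q_2|,
\]
where the value for $k=0$ is one. Suppose $k\ge1$. Comparing with the removal of $a\in B_0$, $j_1\in B_1$, and $j_2\in B_2$ gives
$|(Q_1^{-1})_{j_1a}(Q_2^{-1})_{j_2a}|\le\lambda^{-16}$.
Since $\sum_{j\in B_2}c_{aj}(Q_2^{-1})_{ja}=1$, for each $a$ there is a $j_2$ with $|(Q_2^{-1})_{j_2a}|\ge1/k$. So the entries of $Q_1^{-1}$ are at most $k\lambda^{-16}$ in modulus. The same holds for $Q_2^{-1}$, and hence
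\begin{equation}\label{eq:smin}
s_k(Q_1),\ s_k(Q_2)\ge\lambda^{16}/k^2\ge\lambda^{18}.
\end{equation}

\emph{Alignment.} Fix $a\in B\setminus B_0$. For $b=1,2$, subtract from $c_a$ a combination of the rows indexed by $B_0$ to obtain a row $c_a^{(b)}$ that vanishes on $B_b$. Let $j_1\ne j_2$ lie outside $B\cup B_1\cup B_2$. Comparing with the addition of $a,j_1,j_2$ gives $|c^{(1)}_{aj_1}c^{(2)}_{aj_2}|\le\lambda^{16}$. Therefore one of the two rows has at most one entry of modulus greater than $\lambda^8$ outside $B_1\cup B_2$.

Given a solution, let $E$ be spanned by the vectors $\sum_{j\notin B}c_{aj}x_j$ with $a\in B_0$ and the points $x_j$ with $j\in B_1\cup B_2$. Then $\dim E\le3k$. By the previous paragraph and \eqref{eq:sys}, every $x_t$ lies within $p\lambda^8+\lambda^{19}\le\lambda^7$ of $E+\R x_j$ for some $j\notin B$. Taking $\xi_j$ in the direction of $P_{E^\perp}x_j$, or arbitrarily if this vector is zero, completes the proof of (b).

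\emph{Counting.} Let $h=h_0\lambda^{-18}$. Then $\exp(h^2\lambda^{38}/2)\le m^{1/L}$, so
\begin{equation}\label{eq:major}
\mathbf 1\{|y|\le\lambda^{19}\}\le m^{1/L}e^{-h^2|y|^2/2}=m^{1/L}\,\E e^{ih\langle g,y\rangle}.
\end{equation}
Choose the $p-r+k$ points indexed by $B_0\cup([p]\setminus B)$ independently and uniformly from $S$. Apply \eqref{eq:major} with independent Gaussian vectors $g_a$, $a\in B_0$. The probability that \eqref{eq:sys} holds for all $a\in B_0$ is then at most $m^{k/L}\,\E[F_0F_1F_2]$, where
\[
F_0=\prod_{a\in B_0}|\varphi(hg_a)|,\qquad
F_b=\prod_{j\in B_b}\Big|\varphi\Big(h\sum_{a\in B_0}c_{aj}g_a\Big)\Big|\quad(b=1,2).
\]
Theorem~\ref{thm:anti} gives $\E F_0^2\le(2/m)^k$. Let $Z$ have $k$ independent columns, each distributed as an alternating sum of four independent uniform points of $S$. By \eqref{eq:smin} and Theorem~\ref{thm:anti},
\[
\E F_b^4=\E e^{-h^2\|ZQ_b^T\|_F^2/2}\le\E e^{-h_0^2\|Z\|_F^2/2}=\big(\E|\varphi(h_0g)|^4\big)^k\le(2m^{-1-4/L})^k.
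\]
H\"older's inequality with exponents $2,4,4$ bounds the probability by $2^km^{-k-k/L}$. Multiplying by $m^{p-r+k}$ proves (c).

Under the assumptions of (d), each $j\notin B$ satisfies $|\sum_{a\in B}c_{aj}v_a|\ge\rho/2$, so $|c_{aj}|\ge\rho/(4p)\ge\lambda^{18}$ for some $a$. Since $p-r\ge Lr$, one row $c_a$ has $L$ such entries. By \eqref{eq:major}, H\"older's inequality with $L$ equal exponents, and Theorem~\ref{thm:anti}, this row of \eqref{eq:sys} holds with probability at most $2m^{1/L-10}$ for independent uniform $x_a$ and $(x_j)_{j\notin B}$. Multiplying by $m^{p-r+1}$ proves (d).
\end{proof}

\subsection{Counting Aligned Tuples}

The \emph{pattern} of an alignment is the word whose $t$-th letter is $0$ if $|\alpha_t|<\rho/20$, and is $\pi(t)$ otherwise. Patterns that differ by a renaming of the nonzero letters are identified. A point with letter $0$ lies within $\rho/16$ of $E$.

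\begin{theorem}[Tuples with a Given Pattern]\label{thm:encode}
Fix a pattern and integers $r,\ell\ge0$. Consider the tuples $W\in T^p$ that have an $(r+\ell,3\ell)$-alignment with this pattern and whose points lie within $p\lambda^2$ of some subspace of dimension at most $r+1$. There are at most $(2/\rho)^{C(\ell+1)p}N^{r+1}$ of them.
\end{theorem}

\begin{proof}
We first select three sets of indices. In each nonempty fiber of $\pi$, choose one index maximizing $|\alpha_t|$. Let $J_0$ be the set of these indices, and let $t^*\in J_0$ be the one in the fiber of $t$. By \eqref{eq:align}, there is a $b_t\in[-1,1]$ with
\begin{equation}\label{eq:rep}
|P_{E^\perp}(w_t-b_tw_{t^*})|\le2\lambda^7.
\end{equation}
Project onto the orthogonal complement of the span of $(w_t)_{t\in J_0}$ and apply Lemma~\ref{lem:vol}(ii). This gives $J\supset J_0$ with $|J|\le r+4\ell$ such that every $w_t$ is within $4p\lambda^7$ of $F=\operatorname{span}(w_t:t\in J)$. The same lemma gives $J_1\subset J$ with $|J_1|\le r+1$ such that all points indexed by $J$ are within $2p^2\lambda^2\le\rho/4$ of the span of those indexed by $J_1$. Enlarge $J_1$ within $J$ to size $\min(r+1,|J|)$, so that $|J\setminus J_1|\le4\ell$.

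We now reconstruct $W$. There are at most $8^p$ choices for $J_0,J,J_1$, and at most $N^{r+1}$ choices for the points indexed by $J_1$. By Lemma~\ref{lem:pack}, there are at most $(5/\rho)^{4\ell p}$ choices for the other points indexed by $J$. These choices determine $F$.

Let $\Psi:\R^{3\ell}\to E$ be a linear map sending the unit ball onto the unit ball. The map $P_F\Psi$ belongs to the operator norm unit ball of the space of linear maps $\R^{3\ell}\to F$. This ball has a $\rho/32$-net of size at most $(65/\rho)^{3\ell p}$ that depends only on $F$. Record a net point $\Phi$ within $\rho/32$ of $P_F\Psi$.

For each $t$ we can write $w_t=b_t'w_{t^*}+y_t+z_t$ with $y_t\in E$, $|y_t|\le2$, and $|z_t|\le\rho/16$. Here $b_t'=0$ if the letter of $t$ is $0$, and otherwise $b_t'=b_t$, by \eqref{eq:rep}. In the second case $t^*$ is known, since it is the only index in $J_0$ with the same letter as $t$. Applying $P_F$ shows that $w_t$ is within
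\[
4p\lambda^7+\rho/16+\rho/16\le\rho/4
\]
of the range of $\Phi$ in the first case, and of that range plus $\R w_{t^*}$ in the second. Lemma~\ref{lem:pack} leaves at most $(5/\rho)^{3\ell+1}$ choices for each $w_t$. The product of these counts gives the result.
\end{proof}

\subsection{Counting Resonant Pairs}\label{sec:count}

Call $(X,W)\in S^p\times T^p$ \emph{resonant} if $\|\Delta(X,W)\|\le\lambda^{21}$. By \eqref{eq:delta}, Theorem~\ref{thm:inverse} applies in two ways. With the code $S$ and $V=WD^T$, it gives integers $r,k$ that depend only on $W$. With the code $T$ and $V=XD$, it gives integers $r',k'$ that depend only on $X$. By part (a),
\begin{equation}\label{eq:sing}
s_r(W)\ge\frac{\lambda^2}{2\sqrt p},\qquad s_{r'}(X)\ge\frac{\lambda^2}{2\sqrt p},
\end{equation}
whenever the index is positive. The rank statement in (b) then gives $r+r'\le p$. We define the \emph{defect} of a resonant pair by
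\[
\ell=\max(k,\ k',\ p-r-r').
\]
By (b), $X$ has an $(r'+\ell,3\ell)$-alignment and $W$ has an $(r+\ell,3\ell)$-alignment. Fix such alignments for each resonant pair.

The total number of patterns is $p^{(1+o(1))p}$, and summing over all of them would put a power of $\log N$ into \eqref{eq:m}. Using both alignments at once shows that far fewer patterns occur.

\begin{theorem}[Number of Patterns]\label{thm:pattern}
The resonant pairs with defect $\ell$ have at most $(2/\rho)^{C(\ell+1)p}$ different pairs of patterns.
\end{theorem}

\begin{proof}
Let $K_0=3\ell+\lfloor(5/\rho)^{3\ell}\rfloor$. Define $X_0$ to have column $x_t$ if the letter of $t$ is $0$, and column $P_Ex_t$ otherwise. By Lemma~\ref{lem:pack}, $\rank X_0\le K_0$. Let the columns of $\Xi$ be the vectors $\xi_a$ for the $n_1\le r'+\ell$ nonzero letters $a$ that occur. For these letters, let $\Gamma_{at}=\alpha_t$ if $t$ has letter $a$, and let $\Gamma_{at}=0$ otherwise. Then
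\[
\|X-X_0-\Xi\Gamma\|\le\sqrt p\,\lambda^7,\qquad \|X-X_0\|,\ \|\Xi\Gamma\|,\ \|\Gamma\|\le\sqrt p.
\]
By \eqref{eq:sing} and Weyl's inequalities, $\Xi$ has at least $r'-K_0$ singular values that are at least $\lambda^2/(4p)$. Hence $n_1\ge r'-K_0$, and a truncated pseudoinverse $\Xi^-$ satisfies
\begin{equation}\label{eq:pinv}
\|\Xi^-\|\le4p\lambda^{-2},\qquad\rank(I-\Xi^-\Xi)\le K_0+\ell.
\end{equation}
Define $W_0,\Xi',\Gamma',n_2$ from $W$ in the same way, and let $Q=\Gamma D\Gamma'^T$.

The matrix $\Xi Q\Xi'^T$ is within $4p\lambda^7$ of $(X-X_0)D(W-W_0)^T$. By resonance, it is within $5p\lambda^7$ of a matrix of rank at most $2K_0$. Using \eqref{eq:pinv} on both sides, $Q$ is within
\[
(4p\lambda^{-2})^2\cdot5p\lambda^7=80(p\lambda)^3<(\rho/20)^2
\]
of a matrix of rank less than $K:=4K_0+2\ell+1$.

Read the letters of $w_1,x_1,w_2,x_2,\dots,w_p,x_p$ as a closed walk in a bipartite graph, with the letters of $W$ on one side and those of $X$ on the other. The walk visits $n_1+n_2\ge p-K$ nonzero letters. The entry
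\[
Q_{ab}=\sum_t\Gamma_{at}(\Gamma'_{b,t+1}-\Gamma'_{bt})
\]
has one nonzero term for each traversal of the edge $\{a,b\}$, and each such term has modulus at least $(\rho/20)^2$. Suppose that $K$ edges between nonzero letters, each traversed once, formed an induced matching. Then $Q$ would have a diagonal $K\times K$ submatrix with entries of at least this modulus, so $s_K(Q)\ge(\rho/20)^2$. This is a contradiction. Lemma~\ref{lem:walk} now bounds the number of walks by $(2K)^{Cp}$, and $2K\le(2/\rho)^{C(\ell+1)}$.
\end{proof}

\begin{theorem}[Number of Resonant Pairs]\label{thm:count}
There is a $\Theta=\Theta(\rho)$ with $32L\le\Theta\le(2/\rho)^C$ such that the following holds. If $\Theta\le p\le\Theta^{-1}\log N$ and $m\ge N^{1+\Theta/p}$, then at most $m^pN^{-4}$ resonant pairs satisfy $w_t\ne w_{t+1}$ for all $t$.
\end{theorem}

\begin{proof}
Fix the class of such pairs with given $r,r',k,k'$, and let $\ell$ be its defect. The steps $w_{t+1}-w_t$ have length at least $\rho$, so $r\ge1$. Summing the steps in Theorem~\ref{thm:inverse}(a) shows that the points of $W$ lie within $p\lambda^2$ of a subspace of dimension at most $r+1$. The same holds for $X$ with $r'+1$. By Theorems~\ref{thm:encode} and \ref{thm:pattern}, the class involves at most
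\[
\Lambda^{\ell+1}N^{r+1}\ \text{tuples }W\qquad\text{and}\qquad\Lambda^{\ell+1}m^{r'+1}\ \text{tuples }X,
\]
where $\Lambda=(2/\rho)^{Cp}\ge2^p$. Take $\Theta$ to be a large multiple of $L\log(2/\rho)$, so that $\Lambda\le N^{1/(16L)}$.

If $\ell=k$, we choose $W$ first and count the tuples $X$ by Theorem~\ref{thm:inverse}(c). If $\ell=k'$, we choose $X$ first. If $\ell=p-r-r'$, we count the two tuples separately. The resulting bounds on the size of the class are
\[
\Lambda^{\ell+2}N^{r+1}m^{p-r-\ell/L},\qquad
\Lambda^{\ell+2}m^{r'+1}N^{p-r'-\ell/L},\qquad
\Lambda^{2\ell+2}N^{r+1}m^{p-r-\ell+1}.
\]
Since $N\le m$ and $p-r'\ge r$, each of them is at most
\[
m^p\Lambda^{2\ell+2}N^{2-\ell/L}(N/m)^{r-1}\le m^pN^{3-\ell/(2L)}(N/m)^{r-1}.
\]
This is at most $m^pN^{-5}$ if $\ell\ge16L$. The same is true if $r>p/(2L)$, because then $r-1\ge p/(4L)$ and $(N/m)^{r-1}\le N^{-\Theta/(4L)}\le N^{-8}$. In the remaining case $\Lambda^{\ell+1}\le N$, and Theorem~\ref{thm:inverse}(d) bounds the size of the class by
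\[
N^{r+2}\cdot2m^{p-r-8}\le m^pN^{-5}.
\]
There are at most $p^4\le\Lambda^4\le N$ classes, which completes the proof.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorems~\ref{thm:rot} and \ref{thm:gauss}]
Let $b=\max(\Theta,\log(2/\eta))$, so that $e^{2\Theta b}\le(2/\eta)^{4\Theta^2}$. We take $C_\rho$ to be a large multiple of $\Theta^2+\rho^{-42}$. All conditions and error terms involving $d$ below are needed only for the rotation.

Suppose first that $\log N\ge2\Theta b$. Let $p$ be the largest even integer not exceeding $b^{-1}\log N$. Then
\[
\Theta\le\frac{\log N}{2b}\le p\le\min\Big(\nu,\frac{\log N}{\Theta}\Big),\qquad \eta^{-p}\le N,\qquad N^{\Theta/p}\le e^{2\Theta b}\le\frac mN.
\]
So Theorem~\ref{thm:count} applies. By \eqref{eq:d}, $\rank\Delta\le p\le d/4$. Lemma~\ref{lem:decay}, together with \eqref{eq:d} and \eqref{eq:var}, bounds each nonresonant summand in \eqref{eq:trace} by
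\[
Ce^{-c\gamma^2\sigma^2\lambda^{42}}+Ce^{-cd}\le N^{-2p}.
\]
Each resonant summand is at most one. Therefore $\E\tr H^p\le N^{-4}+N^{-p}$, and
\[
\Prob(\|H\|>\eta)\le\eta^{-p}\,\E\tr H^p\le2N^{-3}\le N^{-2}.
\]

If instead $\log N<2\Theta b$, then $N\le(2/\eta)^{4\Theta^2}$ and we use \eqref{eq:trace} with $p=2$. In this case $\Delta=(x_1-x_2)(w_2-w_1)^T$ has norm at least $\rho^2$ unless $x_1=x_2$. By Lemma~\ref{lem:decay} and \eqref{eq:d}--\eqref{eq:m},
\[
\E\tr H^2\le N^2\big(m^{-1}+Ce^{-c\gamma^2\sigma^2\rho^4}+Ce^{-cd}\big)\le\eta^2N^{-2}.
\]
Markov's inequality again gives the result.
\end{proof}

\section{Summary}

We showed that a Fourier feature matrix built from two arbitrary well-separated sets is well-conditioned after one random rotation or one Gaussian map, with a constant ratio between its two dimensions. Separation can therefore replace independence in both inputs. For correlated Gaussian samples, the price is an exponent of $1/\eta$ that grows polynomially in $1/\rho$, and this growth is unavoidable.

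The constants in our proof are far from practical, and the power of $\nu$ in \eqref{eq:var} has not been optimized. We obtain $m=O(N)$ with polylogarithmic $\gamma^2\sigma^2$, and $m=N^{1+\varepsilon}$ with $\gamma^2\sigma^2=O(\log N)$. We do not know whether $m=O(N)$ and $\gamma^2\sigma^2=O(\log N)$ suffice simultaneously for all separated inputs.

\appendix
\section{Useful Lemmata}

The first four lemmata are standard. The last one is the combinatorial estimate used in Theorem~\ref{thm:pattern}.

\begin{lemma}[Sharp Young Inequality \cite{Be,BL}]\label{lem:young}
Let $l\ge2$, let $q=l/(l-1)$, and let $\psi$ be a centered isotropic Gaussian density on $\R^n$. For all $f_1,\dots,f_l\in L^q(\R^n)$,
\[
\|f_1*\dots*f_l\|_\infty\le\psi^{*l}(0)\prod_{j=1}^l\frac{\|f_j\|_q}{\|\psi\|_q}.
\]
\end{lemma}

\begin{lemma}[Packing]\label{lem:pack}
At most $(5/\rho)^k$ points of a $\rho$-code lie within $\rho/4$ of a given subspace of dimension $k$.
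\end{lemma}

\begin{proof}
Their projections lie in the unit ball of the subspace and are at least $\rho/2$ apart. Comparing volumes gives the bound $(1+4/\rho)^k$.
\end{proof}

\begin{lemma}[Maximal Volume]\label{lem:vol}
Consider a family of at most $p$ vectors $v_j$.
\begin{enumerate}[(i)]
\item For each $\tau>0$ there is a linearly independent subfamily $(v_a)_{a\in B}$ whose span is within $\tau$ of every $v_j$, and whose dual basis $(u_a)$ in that span satisfies $|u_a|\le1/\tau$ and $|\langle u_a,v_j\rangle|\le1$ for all $a,j$.
\item If all $v_j$ are within $\beta$ of a subspace of dimension $k$, then at most $k$ of them span a subspace that is within $2p\beta$ of every $v_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), maximize $\tau^{-|B|}\operatorname{vol}(v_a:a\in B)$, where the empty set has value one. Adding $j$ multiplies the volume by the distance from $v_j$ to the span. Removing $a$ multiplies it by $|u_a|$. Replacing $a$ by $j\notin B$ multiplies it by at least $|\langle u_a,v_j\rangle|$. The three bounds follow.

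For (ii), project the vectors onto the subspace and select from the projections a basis of their span with maximal volume. By Cramer's rule, every projection has coefficients in $[-1,1]$ in this basis. The same combinations of the original vectors have error at most $(p+1)\beta$.
\end{proof}

\begin{lemma}[Fourier Decay]\label{lem:decay}
If $M$ has independent standard normal entries, then $|\E e^{it\langle M,\Delta\rangle}|\le e^{-t^2\|\Delta\|^2/2}$. If $M=\sqrt d\,U$ with $U$ Haar distributed on $O(d)$ and $\rank\Delta\le d/4$, then
\[
|\E e^{it\langle M,\Delta\rangle}|\le Ce^{-ct^2\|\Delta\|^2}+Ce^{-cd}.
\]
\end{lemma}

\begin{proof}
In the Gaussian case the expectation equals $e^{-t^2\|\Delta\|_F^2/2}$. For the rotation, let $\Delta=\sum_{j\le r}s_jy_jz_j^T$ be a singular value decomposition, and condition on $Uz_2,\dots,Uz_r$. Then $Uz_1$ is uniform on the unit sphere of their orthogonal complement $F$. This is a uniformly random subspace of dimension at least $3d/4$, so $|P_Fy_1|\ge1/2$ except with probability $2e^{-cd}$ \cite[Lemma~5.3.2]{Ver}. It remains to use the bound
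$|\E e^{iu\sqrt n\,\theta_1}|\le Ce^{-cu^2}+Ce^{-cn}$,
which holds for all real $u$ when $\theta$ is uniform on the unit sphere of $\R^n$ \cite{BCG}.
\end{proof}

For the last lemma, consider closed walks $z_1,\dots,z_{2p},z_1$ in a complete bipartite graph, starting on a prescribed side. Each side has one \emph{special} vertex (the letter $0$), and the other vertices are \emph{ordinary}. Walks that differ by a renaming of the ordinary vertices are identified. The graph of a walk consists of the vertices and edges that it uses. An edge is \emph{single} if it is traversed exactly once.

\begin{lemma}[Counting Walks]\label{lem:walk}
Let $K\ge1$ be an integer. Consider the walks of length $2p$ that visit at least $p-K$ ordinary vertices and whose graph has no induced matching made of $K$ single edges between ordinary vertices. There are at most $(2K)^{Cp}$ of them.
\end{lemma}

\begin{proof}
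\emph{Pruning.} Suppose that an ordinary vertex is visited only at position $t$, that $t$ is neither the first nor the last position, and that $z_{t-1}=z_{t+1}$. Delete positions $t$ and $t+1$, and repeat as long as possible. Each deletion removes one vertex and its only edge, and leaves the multiplicities of the other edges unchanged. The final walk has some length $2q$, visits at least $q-K$ ordinary vertices, and still satisfies the matching condition.

Mark each deleted pair of positions by an opening and a closing bracket. These brackets are properly nested. An opening bracket introduces a new vertex, and a closing bracket repeats the vertex just before its partner. So the original walk is determined by the pruned walk and one of at most $3^{2p}$ markings. It remains to count pruned walks.

\emph{Vertices visited once.} Let $\mathcal O$ be the set of ordinary vertices other than $z_1,z_{2q}$ that are visited once. Each has two distinct neighbors, joined to it by single edges. We claim that $\mathcal O$ has fewer than $3K$ ordinary neighbors on each side. For each such neighbor $u$ on a given side, choose $o(u)\in\mathcal O$ adjacent to $u$, and let $f(u)$ be the other neighbor of $o(u)$. Every subgraph of the graph with edges $\{u,f(u)\}$ has at most as many edges as vertices, so this graph is 3-colorable. For $u$ in one color class, the edges $\{u,o(u)\}$ form an induced matching. This proves the claim.

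Let $\mathcal H$ consist of the special vertices, $z_1$, $z_{2q}$, and all neighbors of $\mathcal O$. Then $|\mathcal H|\le10K$. Let $\mathcal O'=\mathcal O\setminus\mathcal H$, and let $\mathcal R$ be the set of remaining visited vertices. Each vertex of $\mathcal R$ is visited at least twice. If $h$ and $v$ are the numbers of visits to $\mathcal H$ and $\mathcal R$, then
\[
(h-|\mathcal O'|)+(v-2|\mathcal R|)=2q-2|\mathcal O'|-2|\mathcal R|\le22K.
\]
Every visit to $\mathcal O'$ is followed by a visit to $\mathcal H$, so the first term counts the steps into $\mathcal H$ that do not start in $\mathcal O'$. Both terms are therefore nonnegative. There are no edges between $\mathcal R$ and $\mathcal O'$, so the walk leaves $\mathcal R$, and hence enters it, at most $22K$ times. Also, each vertex of $\mathcal R$ has at most $24K$ visits and degree at most $48K$.

\emph{Edges inside $\mathcal R$.} By the degree bound, a greedy selection extracts from any set of edges inside $\mathcal R$ an induced matching containing a fraction $c/K^2$ of them. Hence at most $CK^3$ of these edges are single. There are at most $v\le2|\mathcal R|+22K$ steps inside $\mathcal R$, so they use at most $|\mathcal R|+CK^3$ distinct edges. At least $|\mathcal R|-22K$ of these edges reach a new vertex when first used. Call a step \emph{exceptional} if it ends at a previously visited vertex of $\mathcal R$ and does not follow a previously used edge inside $\mathcal R$. It follows that there are at most $CK^3$ exceptional steps.

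\emph{Encoding.} Number the vertices of $\mathcal H$, with the special vertices first. At each position record one of the following: the number of a vertex of $\mathcal H$, a symbol for a new vertex outside $\mathcal H$, one of at most $48K$ previously used edges inside $\mathcal R$, or a symbol for an exceptional step. For each exceptional step, also record an earlier position of its endpoint. These data determine the walk, and they take at most
\[
(60K)^{2p}\,(2p)^{\min(2p,\,CK^3)}\le(60K)^{2p}(CK^3)^{2p}
\]
values. Here we used that $y^x\le x^y$ for $3\le x\le y$. This completes the proof.
\end{proof}

\end{document}
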